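\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bi}{\leftrightarrow}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\sib}{sib}
\DeclareMathOperator{\htr}{htr}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\Cov}{Cov}
\numberwithin{equation}{section}

\title[Complexity of Ancestor Decomposition]{Half-Trek Identification by Ancestor Decomposition Is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

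\begin{document}

\begin{abstract}
The half-trek criterion certifies generic identifiability of linear structural equation models. For acyclic mixed graphs, Drton and Weihs strengthened it by applying Tian's decomposition to two ancestral subsets per vertex. They asked whether other ancestral subsets can help, and whether all of them can be taken into account in polynomial time. We show that other subsets help already on six vertices, and that it is NP-complete to decide whether the search over all subsets succeeds. NP-hardness persists for recursive decomposition and for the edgewise versions of the criterion. On $n$ vertices with maximum in-degree $k$, the half-trek criterion needs to be tested on at most $\min\{n^k,\varphi^n\}$ subsets per vertex, where $\varphi$ is the golden ratio. A list of subsets chosen from the directed edges alone may need $\Omega(\varphi^n/n)$ members. Under the strong exponential time hypothesis, no algorithm decides the problem in time $O(n^{k-3-\eta})$ for fixed $k\geq5$ and $\eta>0$. Finally, each further round of recursive decomposition certifies new graphs, and the number of rounds needed in the worst case is $n/2+O(1)$.
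\end{abstract}

\maketitle

\section{Introduction}

A \emph{linear structural equation model} describes a random vector $X=(X_1,\dots,X_n)^T$ as the solution of a system
\begin{equation}\label{eq:sem}
X=\Lambda^TX+\epsilon,
\end{equation}
where $\Lambda=(\lambda_{vw})$ is a matrix of coefficients and $\epsilon$ is a centered Gaussian vector with positive definite covariance matrix $\Omega=(\omega_{vw})$. The covariance matrix of $X$ is then
\[
\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.
\]
A mixed graph specifies the model. Its directed edges $v\to w$ mark the free entries of $\Lambda$, and its bidirected edges $v\bi w$ mark the free off-diagonal entries of $\Omega$. The graph is \emph{generically identifiable} if $\Sigma$ determines $(\Lambda,\Omega)$ outside a proper algebraic subset of the parameter space. It is \emph{rationally identifiable} if the parameters are rational functions of $\Sigma$. All graphs in this paper are acyclic.

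The half-trek criterion (HTC) of \citet{FDD} is a sufficient condition for rational identifiability that can be checked in polynomial time. It gains power when the graph is first split into the mixed components of \citet{Tian}. \citet{DW} observed that it gains more when the graph is restricted to an ancestral subset of vertices before it is split. Their algorithm tries two ancestral subsets for each vertex. In their conclusion they raise two questions. Is there a graph that their algorithm misses but that other ancestral subsets would certify? And can all ancestral subsets be taken into account in polynomial time? \citet{Chen15,Chen16} applies the decomposition recursively, together with an edgewise form of the HTC. He notes that success is not monotone in the chosen subset, and his algorithm enumerates all subsets. To our knowledge, the complexity of neither search has been determined.

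We answer the first question with a graph on six vertices. For the second, we prove that deciding the outcome of the full search is NP-complete. The reduction produces graphs of two kinds. In the first kind, one round of decomposition and the ordinary HTC identify every coefficient. In the second kind, unlimited recursion and the edgewise criteria identify only a vanishing fraction of the coefficients. The same construction shows that the output of the algorithm of Drton and Weihs depends on the numbering of the vertices. It also yields lower bounds, close to our upper bounds, on the number of subsets, on the depth of recursion and, under standard hypotheses, on the running time. These are bounds for the decomposition method and not for identifiability itself; see Remark~\ref{rem:pool}.

Hardness is known for several other searches for instruments. They include generalized instrumental sets with conditioning \citep{ZL}, determinantal and simple conditional instrumental sets \citep{KCB}, and the latent-factor HTC \citep{BDSW}. From \citet{KCB} we borrow the encoding of a clause by a parent of a target vertex, with one candidate instrument per literal. Their instruments conflict because conditioning opens colliders. Ours conflict because their ancestors together join two mixed components. We must also control the whole iterative procedure, since a coefficient found in one subgraph may be used in every other.

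Section~\ref{sec:pre} fixes notation and reviews the methods under study. Section~\ref{sec:search} contains the example and the upper bounds. Section~\ref{sec:constr} presents the construction, and Section~\ref{sec:lower} derives the lower bounds from it. We conclude in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:pre}

\subsection{Mixed Graphs}

Let $G=(V,D,B)$ be a mixed graph with $n$ vertices, directed edges $D$ and bidirected edges $B$, and without directed cycles. We write $\pa(v)=\{x:x\to v\}$ for the parents of $v$ and $\sib(v)=\{x:x\bi v\}$ for its siblings. The set $\An(v)$ of ancestors contains $v$ itself. For a set of vertices these symbols denote unions. A subscript indicates the graph when it is not $G$.

A set $W$ is \emph{ancestral} if $\An(W)=W$. The subgraph induced by $W$ is $G_W$. The \emph{districts} of a mixed graph are the connected components of its bidirected part. We call a set $C$ \emph{connected} if $G_C$ has a single district.

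A \emph{half-trek} from $y$ to $x_r$ has one of the forms
\[
y=x_0\to x_1\to\dots\to x_r
\qquad\text{or}\qquad
y\bi x_0\to x_1\to\dots\to x_r,
\]
where $r\geq0$. Its \emph{right side} is $\{x_0,\dots,x_r\}$. Let $R(v)$ be the set of vertices that can be reached from $v$ by a half-trek. It consists of $v$, its siblings, and their descendants. Put $\htr(v)=R(v)\setminus(\{v\}\cup\sib(v))$. Expanding $(I-\Lambda)^{-1}$ gives
\begin{equation}\label{eq:ht}
\Cov(\epsilon_y,X_x)=\sum\omega_{yx_0}\lambda_{x_0x_1}\cdots\lambda_{x_{r-1}x_r},
\end{equation}
where the sum is over all half-treks from $y$ to $x$. This polynomial is zero exactly when $x\notin R(y)$.

\subsection{Prior Work on the HTC and Decomposition}\label{sec:prior}

\begin{defn}
A set $Y\subset V\setminus(\{v\}\cup\sib(v))$ \emph{satisfies the HTC for $v$} if $|Y|=|\pa(v)|$ and there are half-treks, one from each element of $Y$, that end in $\pa(v)$ and have pairwise disjoint right sides.
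\end{defn}

A random variable $Z$ that is uncorrelated with $\epsilon_v$ yields the linear equation
\begin{equation}\label{eq:iv}
\Cov(Z,X_v)=\sum_{p\in\pa(v)}\lambda_{pv}\Cov(Z,X_p).
\end{equation}
The following statement is Lemma~2 of \citet{FDD} together with the first part of the proof of their Theorem~1.

\begin{lem}\label{lem:fdd}
Let $Y$ satisfy the HTC for $v$. For $y\in Y$, put $Z_y=\epsilon_y$ if $y\in\htr(v)$, and $Z_y=X_y$ otherwise. Then each $Z_y$ is uncorrelated with $\epsilon_v$, and the matrix $(\Cov(Z_y,X_p))_{y\in Y,\,p\in\pa(v)}$ is generically invertible.
\end{lem}

Thus the coefficients of the edges into $v$ are identified once those into $Y\cap\htr(v)$ are. A maximum flow computation decides in time $O(n^3)$ whether a given set of allowed vertices contains such a $Y$ \citep[Section~6]{FDD}.

For $C\subset V$, let $G[C]$ be the graph on $C\cup\pa(C)$ that has the directed edges of $G$ with head in $C$ and the bidirected edges of $G$ with both ends in $C$. The vertices in $\pa(C)\setminus C$ are called \emph{fixed}. They have neither parents nor siblings in $G[C]$. When $C$ is a district of $G$, the graph $G[C]$ is a mixed component in the sense of Tian.

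\begin{defn}
A set $C'$ is a \emph{reduction} of $C$ if it is a district of $G_W$ for some $W\subset C$ that is ancestral in $G_C$. For $d\geq1$, let $\cC_d$ be the family of sets obtained from $V$ by $d$ successive reductions. The members of $\cC_\infty=\bigcup_d\cC_d$ are the \emph{intrinsic} sets.
\end{defn}

The last term is taken from \citet{RERS}. A connected set is a reduction of itself, so $\cC_1\subset\cC_2\subset\cdots$.

The covariance matrix for an ancestral subgraph is a submatrix of $\Sigma$. The covariance matrix for a mixed component, with the fixed vertices normalized to unit variance, is a rational function of $\Sigma$; see \citet{Tian} and \citet[Theorem~6.1]{Drton}. By induction the same holds for $G[C]$ whenever $C$ is intrinsic. Hence the following procedure certifies rational identifiability.

\begin{defn}\label{def:solvable}
Let $d\in\{1,2,\dots,\infty\}$. Suppose that some vertices have been declared \emph{solved}. A vertex $v$ \emph{can be solved in $C$} if $v\in C$ and some set $Y$ satisfies the HTC for $v$ in $G[C]$, with all elements of $Y\cap\htr_{G[C]}(v)$ solved. Start with the vertices that have no parents, and repeatedly add a vertex that can be solved in some $C\in\cC_d$. The graph $G$ is \emph{$d$-solvable} if all vertices are eventually solved.
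\end{defn}

The order of the steps does not matter, because solving a vertex never invalidates another step. The case $d=1$ is the combination of all ancestral subsets, Tian's decomposition and the HTC about which \citet{DW} ask. The case $d=\infty$ allows unlimited recursion.

We refer to Algorithm~1 of \citet{DW} as the \emph{DW algorithm}. It also starts with the vertices that have no parents. It passes through the vertices in the order of their numbering until a pass makes no progress. At an unsolved vertex $v$ it forms the set
\begin{equation}\label{eq:A}
A=\{y\in\An(v)\cup\sib(\An(v)):\ y\text{ is solved or }y\notin\htr(v)\}\setminus(\{v\}\cup\sib(v)).
\end{equation}
The first test takes $C$ to be the district of $v$ in $G_{\An(\{v\}\cup A)}$. The second takes the district of $v$ in $G_{\An(v)}$. A test solves $v$ if some $Y$, made of elements of $A$ and fixed vertices, satisfies the HTC for $v$ in $G[C]$. (We read both flow computations in the pseudocode as taking place in $G[C]$.) Every successful test is a step of Definition~\ref{def:solvable} with $d=1$.

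\subsection{Edgewise Criteria}

Later criteria identify some of the edges into $v$ without identifying all of them. To treat them together we use a rule that extracts all the information in their equations.

\begin{defn}\label{def:linear}
Let $H=G[C]$, let $v\in C$, and let $K\subset D$ be a set of \emph{known} edges. A vertex $y$ of $H$ is \emph{admissible} for $v$ if $y\notin\{v\}\cup\sib_H(v)$ and every edge $x\to y$ of $H$ with $x\in R_H(v)$ is known. Let $M$ be the matrix with entries $\Cov(\epsilon_y,X_p)$, computed in the model of $H$, where $y$ is admissible and $p\to v$ is not known. The \emph{linear rule} adds $p\to v$ to $K$ if column $p$ of $M$ is not in the span of the other columns. Spans are taken over the field of rational functions in the parameters.
\end{defn}

\begin{lem}\label{lem:linear}
In the model of $H$, consider the variables $Z=X_y-\sum_{x\in J}\lambda_{xy}X_x$ for which $J\subset\pa_H(y)$, the edges from $J$ to $y$ are known, and $\Cov(Z,\epsilon_v)$ is identically zero. If their equations \eqref{eq:iv}, with the known coefficients substituted, generically determine an unknown $\lambda_{pv}$, then the linear rule adds $p\to v$.
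\end{lem}

\begin{proof}
We have $Z=\epsilon_y+\sum_{x\in\pa_H(y)\setminus J}\lambda_{xy}X_x$. By \eqref{eq:ht}, no terms cancel in $\Cov(Z,\epsilon_v)$. So $y\notin\{v\}\cup\sib_H(v)$, and no $x$ in the last sum lies in $R_H(v)$. Thus $y$ is admissible. The ancestors of each such $x$ also lie outside $R_H(v)$, and every vertex outside $R_H(v)$ is admissible. Hence $Z$ is a linear combination of the errors of admissible vertices. The coefficient vector of its equation therefore lies in the row space of $M$. If the equations determine $\lambda_{pv}$, this row space contains the $p$th unit vector, and column $p$ is not in the span of the others.
\end{proof}

By Lemma~\ref{lem:fdd}, the linear rule reproduces every step of Definition~\ref{def:solvable} when $K$ is the set of edges into solved vertices. It also reproduces the general half-trek criterion of \citet{Chen16}, the auxiliary instrumental sets of \citet{CPB}, and the edgewise criterion of \citet{Weihs}. Each of these solves equations of the form in Lemma~\ref{lem:linear}.

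\section{Searching All Ancestral Subsets}\label{sec:search}

We begin with the first question of Drton and Weihs.

\begin{figure}[t]
\centering
\tikzset{vx/.style={circle,draw,thick,inner sep=1pt,minimum size=5.5mm}}
\begin{tikzpicture}[thick,scale=0.85]
\node[vx] (1) at (0,0) {1};
\node[vx] (3) at (1.5,1.6) {3};
\node[vx] (4) at (3.7,1.6) {4};
\node[vx] (5) at (5.2,0) {5};
\node[vx] (2) at (3.7,-1.6) {2};
\node[vx] (6) at (1.5,-1.6) {6};
\draw[blue,-latex] (1) -- (3);
\draw[blue,-latex] (3) -- (4);
\draw[blue,-latex] (4) -- (5);
\draw[blue,-latex] (2) -- (5);
\draw[blue,-latex] (1) -- (6);
\draw[red,latex-latex] (1) to[bend left] (3);
\draw[red,latex-latex] (1) to[bend right] (6);
\draw[red,latex-latex] (2) to[bend right] (5);
\draw[red,latex-latex] (1) -- (5);
\draw[red,latex-latex] (2) -- (6);
\draw[red,latex-latex] (4) -- (6);
\end{tikzpicture}
\qquad
\begin{tikzpicture}[thick,scale=0.85]
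\node[vx] (1) at (0,0) {1};
\node[vx] (3) at (1.5,1.6) {3};
\node[vx,rectangle] (4) at (3.7,1.6) {4};
\node[vx] (5) at (5.2,0) {5};
\node[vx] (2) at (3.7,-1.6) {2};
\draw[blue,-latex] (1) -- (3);
\draw[blue,-latex] (4) -- (5);
\draw[blue,-latex] (2) -- (5);
\draw[red,latex-latex] (1) to[bend left] (3);
\draw[red,latex-latex] (2) to[bend right] (5);
\draw[red,latex-latex] (1) -- (5);
\end{tikzpicture}
\caption{A $1$-solvable graph $G$ that the DW algorithm misses, and the graph $G[\{1,2,3,5\}]$, in which vertex $4$ is fixed.}\label{fig:six}
\end{figure}

\begin{exmp}\label{ex:six}
The graph $G$ in Figure~\ref{fig:six} has the edges
\begin{gather*}
1\to3,\quad 3\to4,\quad 4\to5,\quad 2\to5,\quad 1\to6,\\
1\bi3,\quad 1\bi5,\quad 1\bi6,\quad 2\bi5,\quad 2\bi6,\quad 4\bi6.
\end{gather*}
Its bidirected part is connected. The ancestral set $\{1,\dots,5\}$ has the districts $\{4\}$ and $C=\{1,2,3,5\}$. Vertex $4$ can be solved in $\{4\}$ with $Y=\{3\}$. Vertex $3$ can be solved in $C$ with $Y=\{5\}$, since $\htr_{G[C]}(3)$ is empty. In $G$ itself we then solve $6$ with $Y=\{3\}$, and $5$ with $Y=\{4,6\}$. So $G$ is $1$-solvable.

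The DW algorithm solves none of $3,5,6$, whatever the numbering. Suppose that $v$ is the first of them to be solved. It has a parent in $\{1,2\}$ that is also its sibling. This parent lies in the tested district and cannot belong to $Y$. The half-trek to it must therefore be a single bidirected edge from some $y\in\{3,5,6\}\setminus\{v\}$. This $y$ is neither fixed nor solved, so \eqref{eq:A} requires $y\notin\htr(v)$. The possible pairs $(v,y)$ are $(3,5)$, $(3,6)$, $(6,3)$, $(6,5)$ and $(5,6)$. They are excluded by the half-treks
\[
3\to4\to5,\quad 3\bi1\to6,\quad 6\bi1\to3,\quad 6\bi2\to5,\quad 5\bi1\to6.
\]
\end{exmp}

Two subsets per vertex are thus too few. We next determine a family that is always large enough.

\begin{defn}
For $v\in V$ and $Q\subset V$, put $C_0(v,Q)=V$. Given $C_i=C_i(v,Q)$, let $W_{i+1}$ be the set of ancestors of $\{v\}\cup(Q\cap C_i)$ in $G_{C_i}$. Let $C_{i+1}(v,Q)$ be the district of $v$ in $G_{W_{i+1}}$.
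\end{defn}

This alternation of ancestors and districts goes back to \citet{TP}. The shortening of half-treks in the next proof is the idea by which \citet[Lemma~4 of the supplement]{FDD} pass from a graph to a mixed component.

\begin{lem}\label{lem:Q}
Let $d<\infty$. If $v$ can be solved in some $C\in\cC_d$, then it can be solved in $C_d(v,Q)$ for some $Q\subset V\setminus(\{v\}\cup\pa(v))$ with $|Q|\leq|\pa(v)|$.
\end{lem}

\begin{proof}
Let $Y$ be the set used in $G[C]$. Put $Q=(Y\cap C)\setminus\pa(v)$ and $C_i=C_i(v,Q)$. Let $V=C_0',\dots,C_d'=C$ be successive reductions, with ancestral sets $W_1',\dots,W_d'$. Each $W'_i$ contains $\{v\}\cup Q$. So $C_i\subset C_i'$ implies $W_{i+1}\subset W_{i+1}'$, and then $C_{i+1}\subset C_{i+1}'$. It follows that $G[C_d]$ is a subgraph of $G[C]$.

If $y\in Y\cap C$ has a sibling in $C_d$, then $y\in C_d$. Indeed, suppose that $y\in C_i$ with $i<d$. Then $y\in W_{i+1}$, because $y\in Q\cup\pa(v)$, and its sibling places it in the district $C_{i+1}$.

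Now consider one of the half-treks from $Y$ to $\pa(v)$. If its right side is contained in $C_d$, then its source lies in $C_d$ by the preceding paragraph, and we keep it. Otherwise we replace it by its final segment that starts at the last vertex of its right side outside $C_d$. This vertex is fixed in $G[C_d]$. In both cases we obtain a half-trek in $G[C_d]$.

The right sides remain disjoint. The old sources that we kept lie in $C_d$, and the new sources are distinct and lie outside $C_d$. The new sources are not in $R_{G[C_d]}(v)$. An old source is neither $v$ nor a sibling of $v$. If it lies in $\htr_{G[C_d]}(v)$, then it lies in $\htr_{G[C]}(v)$ and is solved.
\end{proof}

\begin{lem}\label{lem:depth}
We have $\cC_\infty=\cC_{\lceil n/2\rceil}$.
\end{lem}

\begin{proof}
Take a shortest sequence $V=C_0\supset W_1\supset C_1\supset\dots\supset W_d\supset C_d$ of reductions that leads to a given intrinsic set. For $i<d$ we have $W_i\neq C_i$. Otherwise $W_{i+1}$ would be ancestral in $G_{C_{i-1}}$, and step $i$ could be omitted. For $i\geq2$ we have $C_{i-1}\neq W_i$. Otherwise $C_i=C_{i-1}$, since $C_{i-1}$ is connected. Hence $n\geq1+2(d-1)$.
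\end{proof}

\begin{algorithm}[t]
\caption{An exact test for $d$-solvability.}\label{alg:exact}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an acyclic mixed graph $G$ on $n$ vertices and $d\in\{1,2,\dots,\infty\}$
\STATE Replace $d$ by $\min\{d,n\}$, and declare the vertices without parents solved.
\REPEAT
\FOR{each unsolved $v$ and each $Q\subset V\setminus(\{v\}\cup\pa(v))$ with $|Q|\leq|\pa(v)|$}
\STATE Declare $v$ solved if it can be solved in $C_d(v,Q)$.
\ENDFOR
\UNTIL{a pass solves no new vertex}
\STATE \textbf{Output:} whether all vertices are solved
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let $\varphi=(1+\sqrt5)/2$. On acyclic mixed graphs of maximum in-degree $k$, Algorithm~\ref{alg:exact} decides $d$-solvability. It examines at most $\min\{n^k,\varphi^n\}$ different sets per vertex and runs in time $O(n^5\min\{n^k,\varphi^n\})$. Moreover, $d$-solvability is in NP.
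\end{thm}

\begin{proof}
Correctness follows from Lemmas~\ref{lem:Q} and~\ref{lem:depth}. For a vertex with $j\leq k$ parents, the number of sets $Q$ is at most $n^k$. It also satisfies
\[
\sum_{i\leq j}\binom{n-1-j}{i}\leq\sum_{i}\binom{n-1-i}{i}=F_n\leq\varphi^n,
\]
where $F_n$ is the $n$th Fibonacci number. Computing $C_d(v,Q)$ and one maximum flow takes time $O(n^3)$, and there are $O(n)$ passes through the $n$ vertices. An ordering of the vertices, with one set $Q$ for each, is a certificate.
\end{proof}

\section{A Family of Graphs}\label{sec:constr}

We now construct graphs in which the outcome depends on a single vertex $v$. To solve $v$, a set must contain enough instruments and must leave out three particular vertices. The rest of the graph can be chosen almost freely.

\begin{defn}
A \emph{core} is an acyclic mixed graph with distinguished vertices $v,z,s_1,\dots,s_m$, where $m\geq1$, such that
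\begin{enumerate}[(i)]
\item the distinguished vertices are pairwise nonadjacent and meet no directed edge,
\item no vertex is a sibling of one of its ancestors, and
\item no sibling of an $s_j$ is a sibling of $v$.
\end{enumerate}
The siblings of $s_1,\dots,s_m$ in the core are called \emph{options}.
\end{defn}

\begin{defn}\label{def:completion}
Given a core and $\ell\geq1$, add new vertices $t,u,z',q,p_1,p_2,p_3$ and $w_1,\dots,w_\ell$. Write
\[
L=\{u,z,z'\},\qquad S=\{s_1,\dots,s_m\},\qquad P=\{p_1,p_2,p_3\}.
\]
Add the following edges, where an arrow to or from a set stands for all such edges:
\[
\begin{array}{lllll}
t\to L, & u\to\{z,z'\}, & u\bi\{z,z'\}, & t\bi v, &\\[2pt]
L\to S\cup P, & S\to P, & S\cup P\to v, & S\cup P\bi v, &\\[2pt]
q\bi\{v,z,z'\}, & q\to w_h, & q\bi w_h, & u\bi w_h & (1\leq h\leq\ell).
\end{array}
\]
The result $G$ is the \emph{completion} of the core. The vertices $v,z,z',w_1,\dots,w_\ell$ are \emph{hard}. An intrinsic set $C$ of $G$ is \emph{good} if $v\in C$, $z\notin C$, and $C$ contains distinct options $y_1,\dots,y_m$ with $y_j\bi s_j$ for all $j$.
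\end{defn}

The completion is acyclic. The vertices $v,p_1,p_2,p_3$ have $m+3$ parents each. When $\ell=1$, the distinguished and the new vertices together number $m+10$.

The next lemma is a simple form of the obstruction known from nonparametric identification \citep{SP}.

\begin{lem}\label{lem:closure}
Let $C$ be an intrinsic set of an acyclic mixed graph, and let $J\subset\pa(C)$. If $C\cup J$ is connected, then $J\subset C$.
\end{lem}

\begin{proof}
Follow a sequence of reductions from $V$ to $C$, and suppose that the current set contains $C\cup J$. The next ancestral set contains $C$, and hence $J$. The connected set $C\cup J$ then lies in one of its districts, which must be the one that is chosen.
\end{proof}

For an intrinsic set $C$ of a completion, the lemma gives the implications
\begin{equation}\label{eq:forced}
\begin{aligned}
v\in C&\implies S\cup P\subset C,\\
z\in C\text{ or }z'\in C&\implies u\in C,\\
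w_h\in C&\implies q\in C,\\
v,w_h\in C&\implies u\in C,\\
v\in C\text{ and }L\cap C\neq\varnothing&\implies L\cup\{t\}\subset C.
\end{aligned}
\end{equation}
The last two use $L\subset\pa(p_1)$. In the last one we apply the lemma first to $L$ and then to $\{t\}$.

\begin{prop}\label{prop:yes}
If $\cC_d$ contains a good set, then the completion $G$ is $d$-solvable.
\end{prop}

\begin{proof}
A vertex $x$ that is not hard has no sibling among its ancestors. Its district in $G_{\An(x)}$ is therefore $\{x\}$, and it can be solved there with $Y=\pa(x)$. In particular, all options are solved.

Let $C\in\cC_d$ be good. By \eqref{eq:forced}, it contains $S\cup P$, and the vertices of $L$ are fixed in $G[C]$. The half-treks
\[
y_j\bi s_j\quad(1\leq j\leq m),\qquad u\to p_1,\qquad z\to p_2,\qquad z'\to p_3
\]
show that $v$ can be solved in $C$.

The district of $v$ in $G$ belongs to $\cC_1$ and contains $L$, $t$, $q$ and all $w_h$. In it we solve each $w_h$ with the half-trek $v\bi q$. We then solve $z$ and $z'$ with $Y=\{t,w_1\}$, using the half-trek of length zero at $t$ and the half-trek $w_1\bi u$.
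\end{proof}

The converse holds even for the linear rule.

\begin{prop}\label{prop:no}
Let $C$ be an intrinsic set of a completion, and suppose that no edge into a hard vertex is known. If the linear rule in $H=G[C]$ adds an edge into a hard vertex $x\in C$, then $x=v$ and $C$ is good.
\end{prop}

\begin{proof}
Let $M$ be the matrix of Definition~\ref{def:linear} for $x$. It has a column for every parent of $x$. We use \eqref{eq:ht} and \eqref{eq:forced} throughout.

\emph{Case $x=w_h$.} The only parent is $q$, and $q\in C$. A nonzero row of $M$ must belong to $q$ or to a sibling of $q$ in $H$. We check that none of these is admissible. The vertices $q$ and $w_h$ are excluded by definition. Any other $w_{h'}$ has the unknown edge $q\to w_{h'}$, and $q\in R_H(x)$. If $z$ or $z'$ lies in $C$, then $u\in\sib_H(x)$, and the edge from $u$ to that vertex is unknown. If $v\in C$, then $H$ contains $x\bi u\to p_1\to v$, and the last edge is unknown. Hence $M=0$, and no edge is added.

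\emph{Case $x\in\{z,z'\}$.} The parents are $t$ and $u$, and $u\in\sib_H(x)$. A half-trek to $t$ or $u$ starts at $t$, at $u$, or at one of $z,z',v,w_1,\dots,w_\ell$ that lies in $C$. The vertices $u$ and $x$ are excluded by definition. The other element of $\{z,z'\}$ has an unknown edge from $u$. If $w_h\in C$, then $H$ contains $x\bi q\to w_h$. If $v\in C$, then $H$ contains $x\to p_1\to v$. In both cases the last edge is unknown. So the only nonzero row is that of $t$, which equals $\omega_{tt}(1,\lambda_{tu})$. Each column is a multiple of the other, and no edge is added.

\emph{Case $x=v$, with $C$ not good.} It suffices to find a vector $\beta=(\beta_S,\beta_P)$ in the kernel of $M$ that has no zero entry. Since $S\cup P\subset C$, the structural equations of $H$ give
\[
\beta_S^TX_S+\beta_P^TX_P=\beta_P^T\epsilon_P+\alpha_S^T\epsilon_S+\alpha_L^TX_L,
\]
where
\begin{equation}\label{eq:alpha}
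\alpha_S=\beta_S+\Lambda_{SP}\beta_P,\qquad
\alpha_L=\Lambda_{LS}\alpha_S+\Lambda_{LP}\beta_P.
\end{equation}
An admissible vertex $y$ is not in $\{v\}\cup S\cup P$. As $v$ is the only sibling of each $p_i$, the error $\epsilon_y$ is uncorrelated with $\epsilon_P$. Thus $M\beta=0$ if and only if
\begin{equation}\label{eq:kernel}
\Cov(\epsilon_y,\epsilon_S)\,\alpha_S+\Cov(\epsilon_y,X_L)\,\alpha_L=0
\quad\text{for all admissible }y.
\end{equation}

We first find a nonzero solution $(\alpha_S,\alpha_L)$ of \eqref{eq:kernel} that does not involve the indeterminates in $\Lambda_{LS}$, $\Lambda_{LP}$ and $\Lambda_{SP}$. There are two ways in which $C$ can fail to be good.

Suppose that $S$ cannot be matched with distinct options in $C$. For admissible $y$, the entry $\Cov(\epsilon_y,\epsilon_{s_j})$ is zero unless $y$ is an option in $C$ with $y\bi s_j$. A nonzero term in an $m\times m$ minor of this matrix would give a matching. The matrix therefore has rank less than $m$. Take $\alpha_L=0$, and let $\alpha_S$ be a nonzero kernel vector that depends only on $\Omega$.

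Suppose instead that $z\in C$, so that $L\cup\{t\}\subset C$. A half-trek in $H$ to $u$ or $z'$ starts at one of $v,t,u,z,z',q,w_1,\dots,w_\ell$, and this vertex lies in $C$. Of these, $t$ and $q$ are siblings of $v$. The vertices $z$ and $z'$ have unknown edges from $t$. If $w_h\in C$, then $q\in\sib_H(v)$ and $q\to w_h$ is unknown. So only $u$ can be admissible. Take $\alpha_S=0$, and let $\alpha_L$ be a nonzero vector supported on $\{u,z'\}$ that annihilates
\[
\bigl(\Cov(\epsilon_u,X_u),\ \Cov(\epsilon_u,X_{z'})\bigr)
=(\omega_{uu},\ \omega_{uz'}+\omega_{uu}\lambda_{uz'}).
\]

It remains to solve \eqref{eq:alpha} for $\beta$. The matrices $\Lambda_{LS}$, $\Lambda_{LP}$ and $\Lambda_{SP}$ are filled with distinct indeterminates. Put
\[
\gamma=\alpha_L-\Lambda_{LS}\alpha_S,\qquad
\beta_P=\Lambda_{LP}^{-1}\gamma,\qquad
\beta_S=\alpha_S-\Lambda_{SP}\beta_P.
\]
The vector $\gamma$ is nonzero, because $(\alpha_S,\alpha_L)$ is nonzero and does not involve $\Lambda_{LS}$. By Cramer's rule, the numerator of each entry of $\beta_P$ is the determinant of $\gamma$ and two columns of $\Lambda_{LP}$. It is nonzero, because $\gamma$ does not involve $\Lambda_{LP}$. Finally, $\alpha_S$ and $\beta_P$ do not involve $\Lambda_{SP}$. So each entry of $\beta_S$ is a nonconstant affine function of $\Lambda_{SP}$. Thus $\beta$ has no zero entry.
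\end{proof}

Applying Proposition~\ref{prop:no} to the first edge that is added into a hard vertex gives the form in which we use the construction.

\begin{cor}\label{cor:good}
A completion is $d$-solvable if and only if $\cC_d$ contains a good set. If there is no such set, then repeated use of the linear rule in the sets of $\cC_d$, starting with no known edges, adds no edge into a hard vertex. In any run of the procedure of Definition~\ref{def:solvable}, no other hard vertex is solved before $v$, and $v$ can only be solved in a good set.
\end{cor}

\section{Lower Bounds}\label{sec:lower}

\subsection{NP-Completeness}

We obtain cores from the following combinatorial problem. A \emph{selection instance} consists of an undirected graph $\Gamma$ on $U\cup\{v,z\}$, in which $v$ and $z$ are not adjacent, and of nonempty lists $T_1,\dots,T_m$ of subsets of $U$. A choice of $\tau_j\in T_j$ for each $j$ is a \emph{valid selection} if $\Gamma$ has no path from $v$ to $z$ with all inner vertices in $\tau_1\cup\dots\cup\tau_m$.

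To form the core, draw the edges of $\Gamma$ as bidirected edges and add the vertices $s_1,\dots,s_m$. For each $j$ and each $\tau=\{a_1,\dots,a_r\}\in T_j$, add a new option $y$, new vertices $b_1,\dots,b_r$, and the edges
\[
y\bi s_j,\qquad b_1\to\dots\to b_r\to y,\qquad a_i\to b_i,\qquad b_i\bi v\qquad(1\leq i\leq r).
\]
The three conditions on a core hold, and no vertex of the core has more than two parents.

\begin{lem}\label{lem:selection}
Let $G$ be a completion of this core. If $y_1,\dots,y_m$ are the options of a valid selection, then the district of $v$ in $G_W$ is good, where $W=\An(\{v,y_1,\dots,y_m\})$. If there is no valid selection, then no intrinsic set is good.
\end{lem}

\begin{proof}
We have $W\cap U=\tau_1\cup\dots\cup\tau_m$, and $W$ contains neither $q$ nor any $w_h$. So the only bidirected edges of $G_W$ that leave $L$ are edges of $\Gamma$ at $z$. All bidirected edges at vertices of $U$ are also edges of $\Gamma$. Validity therefore puts $z$ and $v$ in different districts. The paths $y_j\bi s_j\bi v$ put the selected options in the district of $v$.

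Conversely, let $C$ be good. Its options $y_1,\dots,y_m$ define a selection $\tau_1,\dots,\tau_m$. For each of these options, Lemma~\ref{lem:closure} shows successively that $b_r,\dots,b_1\in C$. Hence $\tau_1\cup\dots\cup\tau_m\subset\pa(C)$. Also $z\in\pa(p_1)\subset\pa(C)$. If the selection were not valid, then Lemma~\ref{lem:closure}, applied to the vertices other than $v$ on an offending path, would give $z\in C$.
\end{proof}

\begin{thm}\label{thm:np}
For each $d\in\{1,2,\dots,\infty\}$, deciding whether an acyclic mixed graph is $d$-solvable is NP-complete. Moreover, fix $\eta\in(0,1)$. Among acyclic mixed graphs with connected bidirected part and at least $n/2$ directed edges, it is NP-hard to distinguish the following cases:
\begin{enumerate}[(i)]
\item the graph is $1$-solvable;
\item repeated use of the linear rule in all intrinsic sets identifies at most $n^\eta$ directed edges.
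\end{enumerate}
\end{thm}

\begin{proof}
Membership in NP was shown in Theorem~\ref{thm:upper}. Take a 3-CNF formula with $N$ variables and $m$ clauses. Let $U$ consist of the literals $a_1,\bar a_1,\dots,a_N,\bar a_N$ and one more vertex $g$. Let $\Gamma$ be the union of the paths
\[
v-a_i-\bar a_i-g-z\qquad(1\leq i\leq N).
\]
Let $T_j$ consist of the sets $\{a,g\}$, where $a$ is a literal of clause $j$. A selection picks one literal from each clause. It is valid exactly when no two of these literals are complementary. So a valid selection exists if and only if the formula is satisfiable.

The completion $G$ has $O(N+m+\ell)$ vertices and edges, and its bidirected part is connected. By Lemma~\ref{lem:selection} and Corollary~\ref{cor:good}, it is $1$-solvable if the formula is satisfiable. Otherwise the linear rule identifies no edge into a hard vertex, and $G$ is not $\infty$-solvable. Taking $\ell=1$ proves the first claim.

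For the second claim, let $c$ be the total number of vertices and edges that remain when the $w_h$ are deleted, and take $\ell=c^{\lceil1/\eta\rceil}$. The graph has at least $\ell\geq n/2$ directed edges. In the unsatisfiable case at most $c\leq n^\eta$ of them are identified.
\end{proof}

It is therefore NP-hard to decide the outcome of any method that certifies all $1$-solvable graphs and is no stronger than the linear rule in intrinsic sets. This includes the general half-trek criterion with recursive decomposition of \citet{Chen16}.

The DW algorithm makes its own selection, by taking the options that happen to be solved when it reaches $v$. This has the following consequence.

\begin{cor}\label{cor:order}
The output of the DW algorithm can depend on the numbering of the vertices. It is NP-complete to decide whether a given acyclic mixed graph has a numbering for which the algorithm solves all vertices.
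\end{cor}

\begin{proof}
A numbering is a certificate. For hardness we use the graph from the proof of Theorem~\ref{thm:np} with $\ell=1$. If the formula is unsatisfiable, the graph is not $1$-solvable and every numbering fails.

A vertex that is not hard is solved no later than at its first visit, because its second test succeeds. Now consider the set \eqref{eq:A} at $v$. Apart from $v$ and its siblings, $\An(v)\cup\sib(\An(v))$ consists of $L$, $w_1$, $g$ and the options. The vertex $g$ has no parents and is solved. The options and $w_1$ lie in $\htr(v)$, and $w_1$ is not solved before $v$. So the first test at $v$ uses the ancestors of $v$, of $g$, and of the options solved so far.

Suppose that the formula is satisfiable. Number the vertices so that the options preceding $v$ are exactly those of a valid selection. Since $g$ is an ancestor of every option, the first test at $v$ uses the good set of Lemma~\ref{lem:selection}. It succeeds with the set $Y$ from Proposition~\ref{prop:yes}. At the next visit to $w_1$, the set \eqref{eq:A} contains $v$, and the first test succeeds with $v\bi q$. At the following visits to $z$ and $z'$, it contains $t$ and $w_1$, and the first test succeeds again. So all vertices are solved.

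Finally, take a satisfiable formula in which some variable occurs with both signs, and number $v$ last. At every visit to $v$, the district in the first test contains $z$, and the district in the second test contains no option. Neither is good, so the algorithm fails.
\end{proof}

\subsection{Running Time}

The exponential time hypothesis (ETH) implies that 3-SAT with $N$ variables and $m$ clauses cannot be decided in time $2^{o(N+m)}$ \citep{IPZ}. The strong exponential time hypothesis (SETH) states that for each $\delta>0$ there is a $c$ such that $c$-SAT cannot be decided in time $O(2^{(1-\delta)N})$ \citep{IP}. Under these hypotheses Theorem~\ref{thm:upper} is close to optimal. Graphs are given by their lists of edges.

\begin{thm}\label{thm:seth}
Let $d\in\{1,2,\dots,\infty\}$.
\begin{enumerate}[(i)]
\item Under ETH, $d$-solvability cannot be decided in time $2^{o(n)}$, even for graphs with $O(n)$ edges.
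\item Under SETH, for each fixed $k\geq5$ and $\eta>0$, the $d$-solvability of graphs of maximum in-degree $k$ cannot be decided in time $O(n^{k-3-\eta})$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) follows from the proof of Theorem~\ref{thm:np} with $\ell=1$.

For part (ii) we split the variables into blocks, as in \citet{PW}. We may assume $\eta\leq1$. Put $m=k-3\geq2$. Take a $c$-CNF formula with $N$ variables and $r=O(N^c)$ clauses, and partition its variables into $m$ blocks of size at most $\lceil N/m\rceil$. Let $\Gamma$ consist of the internally disjoint paths
\[
v-a_{i1}-\dots-a_{im}-z\qquad(1\leq i\leq r).
\]
For each assignment to block $j$, let $T_j$ contain the set of those $a_{ij}$ for which the assignment makes no literal of clause $i$ true. A selection is an assignment to all variables. It contains the inner vertices of the $i$th path exactly when it falsifies clause $i$. So the completion with $\ell=1$ is $d$-solvable if and only if the formula is satisfiable.

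This graph has maximum in-degree $k$ and $O(r2^{N/m})$ vertices and edges. It can be constructed in time $2^{N/m}N^{O(c)}$. An algorithm with running time $O(n^{m-\eta})$ would thus decide $c$-SAT in time $2^{(1-\eta/m)N}N^{O(c)}$ for every $c$. This contradicts SETH.
\end{proof}

\subsection{The Number of Subsets}

The remaining bounds need no complexity hypothesis. For $d=1$, Algorithm~\ref{alg:exact} uses the ancestral sets $\An(\{v\}\cup Q)$, which depend only on the directed part of the graph. The DW algorithm also consults $\sib(v)$, $\sib(\An(v))$ and $\htr(v)$. In the worst case, this information does not allow a much shorter list. Call an ancestral set $W$ \emph{useful} for $v$ if some run of the procedure of Definition~\ref{def:solvable}, with $d=1$, solves $v$ in its district in $G_W$.

\begin{thm}\label{thm:list}
Let $k\geq4$ and $n\geq2k+4$. There are $\binom{n-k-7}{k-3}$ graphs on the same $n$ vertices, each $1$-solvable and of maximum in-degree $k$, and a vertex $v$, such that
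\begin{enumerate}[(i)]
\item the graphs have the same directed edges and the same sets $\sib(v)$, $\sib(\An(v))$ and $\htr(v)$, and
\item no ancestral set is useful for $v$ in two of the graphs.
\end{enumerate}
The number of graphs is $\Omega(n^{k-3})$ for fixed $k$, and it is $\Omega(\varphi^n/n)$ for a suitable $k=k(n)$.
\end{thm}

\begin{proof}
Put $m=k-3$, and let $O$ be a set of $n-m-10\geq m$ vertices. For each $Q\subset O$ with $|Q|=m$, form the core with the edges $O\bi S$ and $(O\setminus Q)\bi z$. Let $G^Q$ be its completion with $\ell=1$. The set of options is $O$, and (i) holds.

The set $\An(\{v\}\cup Q)$ contains no sibling of $L$ outside $L$. So the district of $v$ in it is good, and $G^Q$ is $1$-solvable.

Now let $W$ be useful for $v$ in $G^Q$. By Corollary~\ref{cor:good}, the district $C$ of $v$ in the subgraph induced by $W$ is good. An option $y\in W\setminus Q$ would give the path $v\bi s_1\bi y\bi z$ inside $W$, and so $z\in C$. Hence $W\cap O\subset Q$. Since $C$ contains $m$ options, $W\cap O=Q$. This proves (ii).

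The estimate for fixed $k$ is immediate. The other follows from $\sum_{m\geq0}\binom{n-10-m}{m}=F_{n-9}$.
\end{proof}

\begin{rem}
Take $m=1$, $|O|=2$ and any $\ell$ in this construction. The first test of the DW algorithm at $v$ includes both options, and the second includes neither. For every numbering, the algorithm thus identifies a bounded number of coefficients. The full search identifies all $\ell+O(1)$ of them.
\end{rem}

\subsection{The Depth of Recursion}

By Lemma~\ref{lem:depth}, $\lceil n/2\rceil$ rounds of decomposition achieve all that recursion can achieve. This is optimal up to an additive constant.

\begin{thm}\label{thm:hierarchy}
For each integer $d\geq1$, there is an acyclic mixed graph on $2d+12$ vertices that is $(d+1)$-solvable but not $d$-solvable. Repeated use of the linear rule in the sets of $\cC_d$ also fails to identify all its directed edges.
\end{thm}

\begin{proof}
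Take $m=\ell=1$. Let the core have the further vertices $y$, $x_1,\dots,x_d$ and $e_1,\dots,e_d$. Write $x_{d+1}=z$. The edges of the core are $y\bi s_1$ and
\[
e_j\to x_j\to y,\qquad v\bi e_j\bi x_{j+1}\qquad(1\leq j\leq d).
\]
The only option is $y$, and the completion has $2d+12$ vertices.

Consider the sets $C_i=C_i(v,\{y\})$. All of them contain $v$, $s_1$ and $y$. The vertices $q$ and $w_1$ are not in $W_1$. Since $x_1$ has no siblings, $x_1\notin C_1$. Suppose that $x_i\notin C_i$ for some $i\leq d$. Then $e_i\notin W_{i+1}$, because $x_i$ is its only child. For $i<d$ this gives $x_{i+1}\notin C_{i+1}$, because $e_i$ is its only sibling. For $i=d$ it gives $z\notin C_{d+1}$, because the only siblings of $L$ outside $L$ are $q$, $w_1$ and $e_d$. So $C_{d+1}$ is good.

Now let $V=C_0,\dots,C_d$ be any sequence of reductions with $v,y\in C_d$. By \eqref{eq:forced}, $p_1\in C_d$. We claim that $C_i$ contains all $x_j$ and $e_j$ with $j>i$. This holds for $i=0$. If it holds for some $i<d$, then the next ancestral set contains these vertices, since they are ancestors of $y$ or $p_1$ in $G_{C_i}$. The paths $v\bi e_j\bi x_{j+1}$ with $j>i$ then give the claim for $i+1$. In particular $z=x_{d+1}\in C_d$. So $\cC_d$ contains no good set, and Corollary~\ref{cor:good} completes the proof.
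\end{proof}

\begin{rem}\label{rem:pool}
Every graph in this section is rationally identifiable, including those that come from unsatisfiable formulas. Choose distinct options $y_j\bi s_j$. Their errors can be computed, because the options are solved. The residuals from the regression of $X_L$ on $X_t$ span the same space as $\epsilon_L$. These $m+3$ variables are uncorrelated with $\epsilon_v$. Their equations \eqref{eq:iv} have full rank: in \eqref{eq:kernel}, the rows $y\in L$ force $\alpha_L=0$, and the rows $y_j$ then force $\alpha_S=0$. This identifies the edges into $v$, and the other hard vertices follow as in Proposition~\ref{prop:yes}. The hardness thus arises from the requirement that all instruments for a step come from one subgraph $G[C]$.
\end{rem}

\section{Conclusion}\label{sec:concl}

Both questions of \citet{DW} now have answers. Their two ancestral subsets per vertex do not exhaust the method (Example~\ref{ex:six}). Unless P${}={}$NP, no polynomial-time algorithm recognizes exactly the graphs certified by all subsets (Theorem~\ref{thm:np}). For bounded in-degree $k$ the full search is polynomial. Its optimal exponent is at most $k+5$ and, under SETH and for $k\geq5$, at least $k-3$.

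Our bounds do not rule out a polynomial-time criterion that certifies a larger class of graphs. They also do not address conditional or determinantal instruments, or the auxiliary cutsets of \citet{KCiB}. Theorem~\ref{thm:np} does show that, unless P${}={}$NP, an efficient criterion covering all $1$-solvable graphs must go beyond the linear rule in single intrinsic sets. Remark~\ref{rem:pool} illustrates one way of doing so.

\end{document}
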